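\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dv}{\operatorname{div}}
\newenvironment{pf}{\noindent{\bf Proof}\\}{\hfill$\Box$\medskip}

\begin{document}
\title{Skewness and Kurtosis of Windows\\ Characterize Unimodality and Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inequalities between skewness $\tau$ and kurtosis $\kappa$ give necessary conditions for unimodality that are far from sufficient.
We show that a sharp inequality of this kind becomes sufficient when it is imposed on all windows, that is, on all two-sided trimmings of the distribution.
An arbitrary distribution on the line is unimodal if and only if each window with $\tau=0$ has $\kappa\geq 9/5$, and its number of modes is one more than the largest number of disjoint windows for which this fails.
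It is log-concave if and only if all windows satisfy $\kappa\geq 9/5+29\tau^2/21$.
For positive continuous densities the characterization of unimodality holds in every dimension, with Mardia's kurtosis.
We also obtain a skewness-kurtosis test of unimodality that keeps its level at every sample size, needs no moment assumptions and is consistent against every multimodal distribution.
\end{abstract}

\section{Introduction}

Skewness and kurtosis have long been used to judge the shape of a distribution, and whether they can reveal bimodality is an old dispute; see \cite{Darlington} for the claim and \cite{Hildebrand} for counterexamples.
For a random variable $X$ with mean $\mu$, variance $\sigma^2>0$ and finite fourth moment we write
\[
\tau=\sigma^{-3}E(X-\mu)^3,\qquad \kappa=\sigma^{-4}E(X-\mu)^4 .
\]
All distributions satisfy Pearson's inequality $\kappa\geq\tau^2+1$ \cite{Pearson}.
Unimodal distributions, those with a convex--concave distribution function, satisfy
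\begin{equation}\label{KMvE}
\kappa\geq\tau^2+189/125
\end{equation}
by \cite{KMvE}.
The exact lower boundary of their skewness-kurtosis set is a curve $\kappa=b(\tau)$ with $b(0)=9/5$, found by Johnson and Rogers \cite{JR}; see also \cite{TG}.

Klaassen and van Es \cite{KvE} turn (\ref{KMvE}) into an asymptotic test of unimodality for distributions with eight moments.
They also identify its main weakness: $\kappa-\tau^2$ is unbounded on the multimodal distributions, so many alternatives go unnoticed however large the sample is.
Replacing the parabola by $b$ does not remove this weakness, and the folding test, another test based on a moment ratio, has a similar one \cite{Becquart}.
This raises the question whether skewness and kurtosis can decide unimodality at all.

They can, if they are computed on parts of the distribution.
Let $F$ have quantile function $Q$.
For $0<u<v<1$ the {\em window} $[u,v]$ of $F$ is the distribution of $Q(U)$ with $U$ uniform on $(u,v)$.
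For continuous $F$ this is the conditional distribution on an interval.
Windows have bounded support, so their moments always exist.
Windows that are point masses are disregarded whenever we speak of skewness and kurtosis.
We call a window {\em hollow} if
\[
\tau=0\quad\mbox{and}\quad\kappa<9/5 .
\]
Our main result, Theorem \ref{main}, states that {\em a distribution is unimodal if and only if it has no hollow window}.
Nothing is assumed about $F$.
By Theorem \ref{count} the hollow windows also count the modes.

The same principle governs other shape constraints.
In Subsection \ref{sslc} we show that log-concave distributions satisfy the sharp inequality
\begin{equation}\label{lc}
\kappa\geq\frac95+\frac{29}{21}\,\tau^2,
\end{equation}
and that a distribution all of whose windows satisfy (\ref{lc}) is log-concave.
Subsection \ref{sss} does the same for $s$-concave densities, where only the curvature of the parabola at its vertex matters.
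In Subsection \ref{ssd} we prove that a positive continuous density on $\R^d$ has convex upper level sets if and only if every convex window with vanishing skewness vector has Mardia kurtosis at least $d(d+2)^2/(d+4)$.

As far as we know, earlier work on skewness-kurtosis inequalities goes only from shape to moments.
For that direction we use Khintchine's representation \cite{DJ} and the classical counting of sign changes, as in \cite{Zwet} and, for the log-concave moment problem, \cite{ENT}.
The converses are the main contribution of this paper.
Consistent procedures for detecting and counting modes are available by other means \cite{HH,Donoho,DW}, and calibration by uniform order statistics is used in \cite{DW}.
What is new in our test is that skewness and kurtosis suffice; we make no claim about optimal power.

Section \ref{biu} recalls the curve $b$ and proves a monotonicity property of the distance to it.
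Section \ref{multi} contains the main theorem and Section \ref{test} the test.
The results for other classes of distributions are stated in Section \ref{sets} and proved in Section \ref{proofs}.
Throughout, $C$ denotes positive constants that may change from line to line.

\section{Boundary inflated uniform distributions}\label{biu}

A distribution is unimodal if and only if $Q$ is continuous, concave to the left and convex to the right of some $u_0\in[0,1]$.
We then call $Q$ concave--convex.
In particular, windows of unimodal distributions are unimodal.
Weak limits of unimodal distributions are unimodal too, and a unimodal $X$ with mode $m$ can be written as $m+UZ$, with $U$ uniform on $(0,1)$ and independent of $Z$; see Chapter 1 of \cite{DJ}.
If $X$ has a finite fourth moment and $w$ is a quadratic polynomial, integration over $U$ gives
\begin{equation}\label{khin}
EP'(X)=Ew^2(m+Z)\geq0\qquad\mbox{for }P(x)=(x-m)w^2(x).
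\end{equation}
For standardized $X$ and $w(x)=x^2-3$ this reads
\begin{equation}\label{nine}
5\kappa-9-4m\tau\geq0 .
\end{equation}
So $\tau=0$ implies $\kappa\geq9/5$ for all unimodal distributions, symmetric or not.\footnote{Subsection 5.3 of \cite{KvE} reaches the opposite conclusion. The cause is a slip in the proof of Theorem 5.2 there: in the expression for $\tau_G$ the term $\alpha^3$ should be $-\alpha$. We do not use that theorem.}

The boundary inflated uniform distribution BIU($p$), $0<p\leq1$, puts mass $1-p$ at $0$ and spreads mass $p$ uniformly over $(0,1)$.
By Theorem 3.1 of \cite{KvE} its skewness and kurtosis are
\[
\tau(p)=\frac{6\sqrt3\,(1-p)^2}{p^{1/2}(4-3p)^{3/2}},\qquad
\kappa(p)=\frac95+\frac{72(1-p)^2(2-3p)}{5p(4-3p)^2}.
\]
Since $(\log\tau(p))'=-2/(p(1-p)(4-3p))$, the skewness decreases strictly from $\infty$ to $0$.
Define the even function $b$ by $b(\pm\tau(p))=\kappa(p)$.
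It is locally Lipschitz, also at $0$, because $\tau(p)$ and $\kappa(p)-9/5$ both have a double zero at $p=1$.
Moreover $b(\tau)\leq C(1+\tau^2)$, because $\tau^2(p)$ and $\kappa(p)$ are both of order $1/p$ as $p\downarrow0$.

The next lemma shows that a point below this curve can be moved to the axis $\tau=0$ by trimming, without ever reaching the curve.

\begin{lemma}\label{trim}
Every window with $\kappa<b(\tau)$ contains a hollow window.
\end{lemma}
\begin{pf}
Let $[u,v]$ be the window. If its skewness is $0$ we are done, so by reflection we may assume it is positive.
For $u\leq t<v$ let $\mu_t$ be the image under $Q$ of Lebesgue measure on $(t,v)$, and let $\sigma_t,\tau_t,\kappa_t$ refer to the window $[t,v]$.
Let $[u,t^*)$ be the maximal interval on which $\sigma_t>0$ and $\tau_t>0$.
For $t$ in this interval there is a unique measure
\[
\nu_t=a\,\delta_l+g\,{\bf 1}_{[l,r]}(x)\,dx,\qquad a,g>0,\quad l<r,
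\]
with the same moments of orders $0,1,2,3$ as $\mu_t$.
Its parameters are smooth functions of these moments, since $\tau'(p)\neq0$ for $0<p<1$.
Hence
\[
D(t)=\int x^4\,d(\nu_t-\mu_t)=(v-t)\,\sigma_t^4\,\big(b(\tau_t)-\kappa_t\big)
\]
is locally Lipschitz, and $D(u)>0$. We claim that $D$ is nondecreasing.

Fix a continuity point $t_0$ of $Q$, let $l,r$ be the parameters at $t_0$, and put
\[
\psi(x)=\tfrac15\big((x-l)^3(x-r)^2\big)'=(x-l)^2(x-r)\Big(x-\frac{2l+3r}5\Big).
\]
As $\psi$ is a monic quartic, $D(t)=\int\psi\,d\nu_t-\int_t^v\psi(Q(y))\,dy$ for all $t$.
We have $\psi(l)=\psi'(l)=\psi(r)=\int_l^r\psi=0$, so at $t_0$ the derivatives of $\int\psi\,d\nu_t$ with respect to all four parameters vanish.
Therefore $D'(t_0)=\psi(Q(t_0))$.
Now $Q(t_0)$ is at most the mean of the window, which is at most $(l+r)/2$, and $\psi\geq0$ to the left of that point. This proves the claim.

By Pearson's inequality $D(t)\leq C(v-t)\sigma_t^4\kappa_t$.
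If $t^*=v$ or $\sigma_{t^*}=0$, this bound tends to $0$ as $t\uparrow t^*$, contradicting $D(t)\geq D(u)$.
So $[t^*,v]$ is a nondegenerate window with $\tau_{t^*}=0$, and $D(t^*-)>0$ gives $\kappa_{t^*}<9/5$.
\end{pf}

\section{Multimodality}\label{multi}

\begin{theorem}\label{main}
For any distribution $F$ on $\R$ the following are equivalent.
\begin{itemize}
\item[(i)] $F$ is unimodal.
\item[(ii)] Every window of $F$ with $\tau=0$ has $\kappa\geq9/5$.
\item[(iii)] Every window of $F$ has $\kappa\geq b(\tau)$.
\end{itemize}
\end{theorem}
\begin{pf}
By (\ref{nine}), (i) implies (ii), and by Lemma \ref{trim}, (ii) implies (iii).
Assume (iii). Since $F$ is a weak limit of its windows, it suffices to show that an arbitrary window $G$ is unimodal.
For $l<r$ define
\begin{gather*}
T(l,r)=\int_l^r\big((x-l)^2(r-x)^2\big)'\,dG(x),\\
R(l,r)=\int_l^r\big((x-l)^3(r-x)^2\big)'\,dG(x),\qquad
S(l,r)=\int_l^r\big((x-l)^2(r-x)^3\big)'\,dG(x).
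\end{gather*}
The integrands vanish at $l$ and $r$.
So these functions are continuous, even if $G$ has atoms, they tend to $0$ with $r-l$, and
\[
R+S=(r-l)T,\qquad \partial_lR=-3T,\qquad \partial_rS=3T .
\]
If $G$ gives positive mass to $[l,r]$, its conditional distribution there is a window of $F$ or a point mass.
By (iii) some unimodal distribution has the same first three moments and a fourth moment that is not larger.
Let $m$ be its mode and apply (\ref{khin}) with $w(x)=(x-l)(r-x)$.
As $P'$ is a quartic with positive leading coefficient, we obtain $R+(l-m)T\geq0$.
Thus for all $l<r$
\begin{equation}\label{key}
T(l,r)=0\quad\mbox{implies}\quad R(l,r)\geq0\geq S(l,r).
\end{equation}

Suppose $R(l,r)<0$ and consider the component of $\{l'<r: R(l',r)<0\}$ that contains $l$.
By (\ref{key}) the derivative of $R(\cdot,r)$ has no zero on it, and $R(\cdot,r)$ tends to $0$ at its right end.
So this derivative is positive, and the component is unbounded to the left.
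This and the mirror argument for $S$ give
\begin{align*}
R(l,r)<0&\quad\mbox{implies}\quad T(l',r)<0\ \mbox{ for all }l'\leq l,\\
S(l,r)>0&\quad\mbox{implies}\quad T(l,r')>0\ \mbox{ for all }r'\geq r.
\end{align*}
For $h>0$ and $l\leq l'$ we therefore cannot have both $S(l,l+h)>0$ and $R(l',l'+h)<0$, since $T(l,l'+h)$ would be positive as well as negative.
With $m_h=\inf\{l:S(l,l+h)>0\}$ it follows that
\[
S(l,l+h)\leq0\ \mbox{ for }l<m_h,\qquad R(l,l+h)\geq0\ \mbox{ for }l>m_h .
\]
Let $X$ have distribution $G$, and let $Y_1$ and $Y_2$ be independent of $X$ with Beta(3,4) and Beta(4,3) distributions.
Up to positive factors, $-S(l,l+h)$ and $-R(l,l+h)$ are the derivatives at $l$ of the densities of $X-hY_1$ and $X-hY_2$.
So the distribution function of $X-hY_1$ is convex on $(-\infty,m_h)$ and that of $X-hY_2$ is concave on $(m_h,\infty)$.
As $G$ has bounded support, $m_h$ converges to some finite $m$ along a sequence $h\downarrow0$.
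In the limit $G$ is convex on $(-\infty,m)$ and concave on $(m,\infty)$.
\end{pf}

No other constant can replace $9/5$ in (ii).
A larger one excludes the uniform distribution.
A smaller one admits every density on $(0,1)$ that is uniformly close enough to $1$, because all its windows then have $(\tau,\kappa)$ close to $(0,9/5)$.
For the same reason, imposing (\ref{KMvE}) on all windows does not imply unimodality.

Define the number of modes $M(F)\in\{1,2,\dots,\infty\}$ as the least $k$ such that $k-1$ cut points divide $(0,1)$ into open intervals on each of which $Q$ is concave--convex.
For a piecewise monotone density this is the number of peaks, and for a finitely supported distribution it is the number of atoms.
We call windows disjoint if their intervals $[u,v]$ are.

\begin{theorem}\label{count}
For any $F$, the supremum of the number of pairwise disjoint hollow windows equals $M(F)-1$.
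\end{theorem}
\begin{pf}
A hollow window is not unimodal, so it contains a cut point. Hence the supremum $j$ is at most $M(F)-1$.
Conversely, let $j$ be finite.
A family of closed subintervals of $[0,1]$ without $j+1$ disjoint members is met by some $j$ points.
For finite families this follows by choosing the smallest right end point and using induction, and in general it follows by compactness of $[0,1]^j$.
Cut $(0,1)$ at such points for the family of hollow windows.
The resulting pieces of $F$ have no hollow window, so they are unimodal by Theorem \ref{main}.
\end{pf}

\section{An empirical moments test}\label{test}

Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $F$.
We may write the order statistics as $X_{(i)}=Q(U_{(i)})$, with $U_{(i)}$ uniform order statistics.
A normal approximation for the empirical $\kappa-\tau^2$ cannot hold uniformly over unimodal distributions.
Indeed, for $Q(u)=e^{Ku}$ and fixed $n\geq2$ the largest observation dominates as $K\to\infty$, and the empirical $\kappa-\tau^2$ tends to $1$.
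We use instead an inequality that holds for every realization of the sample.

\begin{lemma}\label{wins}
Let $V$ be uniformly distributed on $k\geq2$ distinct points.
Let $\varphi$ be nondecreasing and concave--convex on an interval containing them, and let $Y=\varphi(V)$ be nondegenerate.
Then there is a nondegenerate $W$ of the form $\max(V,t)$ or $\min(V,t)$ with the same skewness as $Y$ and with kurtosis at most that of $Y$.
\end{lemma}
\begin{pf}
The skewness of $k$ equally weighted values is at most $(k-2)/\sqrt{k-1}$ in absolute value, with equality if all but one of them coincide \cite{Wilkins}.
So by continuity in $t$ some $W$ has the skewness of $Y$.
By reflection let it be $\max(V,t)$.
Standardize both variables and write them as $Y=\varphi(V)$ and $W=\chi(V)$.

The function $\varphi-\chi$ cannot have the strict signs $+,-,+,-$ at points $x_1<\dots<x_4$.
It is nondecreasing to the left of $t$, so we could take $x_1\geq t$.
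To the right of $t$ it is concave--convex, so it cannot decrease, then increase and then decrease again.

Let $H(y)=P(Y\leq y)-P(W\leq y)$.
If $H(y)<0$ there is an $x$ with $\chi(x)\leq y<\varphi(x)$, and if $H(y)>0$ there is one with $\varphi(x)\leq y<\chi(x)$.
As $\varphi$ and $\chi$ are nondecreasing, it follows that $H$ cannot have the strict signs $-,+,-,+$ in this order.
So there is a monic cubic $\pi$ with $\pi H\leq0$.
The first three moments of $Y$ and $W$ agree, which makes $H$ orthogonal to all quadratics. Hence $EY^4-EW^4=-4\int\pi H\geq0$.
\end{pf}

A {\em block} is a run $X_{(i)},\dots,X_{(j)}$ of $k=j-i+1$ order statistics.
If it is not constant and its empirical skewness $\hat\tau$ satisfies $|\hat\tau|\leq1$, its {\em score} is
\[
\sqrt k\,\big(b(\hat\tau)-\hat\kappa\big),
\]
with $\hat\kappa$ its empirical kurtosis. Otherwise the score is $0$.
Let $Z_n$ be the supremum of the scores of all blocks of the sequences $(\max(U_{(i)},t))_i$ and $(\min(U_{(i)},t))_i$, $0\leq t\leq1$.
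Its distribution depends on $n$ only. For $0<\alpha<1$ let $c_n$ be its $(1-\alpha)$-quantile.
Let $\hat M_n$ be one plus the largest number of blocks of the data, with disjoint index sets, whose scores exceed $c_n$.

\begin{theorem}\label{thtest}
For every $F$ and every $n$ we have $P(\hat M_n\leq M(F))\geq1-\alpha$.
Furthermore $c_n=O(\sqrt{\log n})$, and $P(\hat M_n\geq j)\to1$ for every finite $j\leq M(F)$.
In particular, rejecting unimodality when $\hat M_n\geq2$ is a level $\alpha$ test that is consistent against every distribution that is not unimodal.
\end{theorem}
\begin{pf}
Let $M(F)$ be finite and fix $M(F)-1$ cut points.
By Lemma \ref{wins}, a block for which $[U_{(i)},U_{(j)}]$ contains no cut point has score at most $Z_n$.
So $Z_n\leq c_n$ implies $\hat M_n\leq M(F)$.

A uniform block of size $k$, rescaled to $[0,1]$, consists of $0$, $1$ and $k-2$ independent uniform variables.
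By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, with probability tending to $1$ the distribution function and the quantile function of every rescaled block are uniformly within $\delta=C\sqrt{(\log n)/k}$ of the identity.
Fix a small $\delta_0>0$.
If $\delta\geq\delta_0$, then $k\leq C\log n$ and all scores arising from the block are at most $C\sqrt{\log n}$.

Let $\delta<\delta_0$, take the maximum of the rescaled block with $t\in[0,1]$, and suppose the result has $|\hat\tau|\leq1$. The minimum is treated in the same way.
If $Y$ is the standardized result and $-a$ its least value, then $0\leq E(Y+a)(Y-1/a)^2=\hat\tau+a-1/a$, so $a>0.6$.
Cantelli's inequality gives $P(Y>-a)>1/4$, and hence $1-t\geq1/5$.
The moments before standardization are within $C\delta$ of those of $\max(U,t)$, which is an affine image of BIU($1-t$).
On this compact family of distributions $b(\tau)-\kappa$ vanishes, and near it $b(\tau)-\kappa$ is a Lipschitz function of the moments.
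So the score is at most $C\sqrt k\,\delta\leq C\sqrt{\log n}$. This proves $c_n=O(\sqrt{\log n})$.

Finally, Theorem \ref{count} provides $j-1$ disjoint hollow windows.
For each such window $[u,v]$ the moments of the block from $\lceil nu\rceil$ to $\lfloor nv\rfloor$ converge almost surely to those of the window.
Its score therefore grows like a positive multiple of $\sqrt n$.
\end{pf}

\section{Skewness-kurtosis sets}\label{sets}

Three further classes of distributions are determined by the skewness and kurtosis of their windows.

\subsection{Distributions with an $s$-concave density}\label{sss}

A density $f$ is $s$-concave if it is positive on an open interval, vanishes elsewhere, and $f^s/s$ is concave on that interval.
For $s=0$ we read $\log f$ for $f^s/s$.
The values $s\geq-1$ give the densities of Borell's convex measures on the line \cite{Borell}.

\begin{theorem}\label{ths}
Let $s\geq-1$ and $\lambda_s=(29+6s)/21$.
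A nondegenerate distribution $F$ has an $s$-concave density if and only if for every $\lambda<\lambda_s$ there is a $\tau_0>0$ such that
\begin{equation}\label{par}
\kappa\geq9/5+\lambda\tau^2
\end{equation}
for all windows of $F$ with $|\tau|\leq\tau_0$.
For $s$-concave densities $\tau_0$ can be chosen to depend on $s$ and $\lambda$ only.
\end{theorem}

The existence of the density is part of the conclusion.
By the last sentence, $F$ has an $s$-concave density as soon as all its windows lie in the skewness-kurtosis set of the $s$-concave densities with bounded support.

\subsection{Log-concave distributions}\label{sslc}

For $s=0$ the limiting parabola is valid for all values of the skewness.

\begin{theorem}\label{thlc}
A nondegenerate distribution is log-concave if and only if all its windows satisfy $\kappa\geq 9/5+29\tau^2/21$.
\end{theorem}

Letting the window grow, we obtain (\ref{lc}) for the log-concave distribution itself.
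The uniform distribution shows that $9/5$ cannot be increased, and short windows of the exponential distribution show that $29/21$ cannot be increased either; see (\ref{jet}).

\subsection{Unimodal distributions in several dimensions}\label{ssd}

For a random vector $X$ in $\R^d$ with covariance matrix $\Sigma$ put $Y=\Sigma^{-1/2}(X-EX)$ and
\[
\tau=E\big(|Y|^2Y\big),\qquad\kappa=E|Y|^4 .
\]
These are the skewness vector of M\'ori, Rohatgi and Sz\'ekely \cite{MRS} and the kurtosis of Mardia \cite{Mardia}.
Both $|\tau|$ and $\kappa$ are affine invariant.
The uniform distribution on a ball has kurtosis $\kappa_d=d(d+2)^2/(d+4)$, and $\kappa_1=9/5$.
We call a density $f$ unimodal if all sets $\{f\geq y\}$ are convex.

\begin{theorem}\label{thd}
Let $d\geq2$, and let the density $f$ be continuous and positive on an open convex set $\Omega\subset\R^d$ and zero elsewhere.
Then $f$ is unimodal if and only if, for every convex body $W\subset\Omega$ on which the conditional distribution has $\tau=0$, this conditional distribution has $\kappa\geq\kappa_d$.
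\end{theorem}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{ths}}

{\em Two expansions.}
Let $t$ be uniform on $[-1,1]$ and consider $t+\xi(t)$, with $\xi$ convex and $\sup|\xi|$ small.
Linearization of the moments gives $\tau=6\sqrt3\,E(P_2\xi)$ and $\kappa-9/5=\frac{72}5E(P_3\xi)$ up to $O(E\xi^2)$.
Here $P_2=\frac18((1-t^2)^2)''$ and $P_3=\frac18(t(1-t^2)^2)''$ are Legendre polynomials, so the linear terms are L-moments \cite{Hosking}.
Integrating by parts twice we get
\begin{equation}\label{lin}
\tau=\frac{3\sqrt3}8\int(1-t^2)^2d\xi'+O\Big(\int\xi^2\Big),\qquad
\kappa-\frac95=\frac9{10}\int t(1-t^2)^2d\xi'+O\Big(\int\xi^2\Big).
\end{equation}

Next let $Q$ have a third order Taylor expansion at $c$, with $Q'(c)>0$.
The window $[c-h,c+h]$ is an affine image of $t+a_2t^2+a_3t^3+o(h^2)$, where $a_2=hQ''/(2Q')$ and $a_3=h^2Q'''/(6Q')$.
Up to $o(h^2)$ the central moments of orders $2,3,4$ of this variable are
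$\frac13+\frac25a_3+\frac4{45}a_2^2$, $\frac4{15}a_2$ and $\frac15+\frac47a_3+\frac{88}{315}a_2^2$. Hence
\begin{equation}\label{jet}
\begin{gathered}
\tau^2=\frac{12}{25}\Big(\frac{Q''}{Q'}\Big)^2h^2+o(h^2),\\
\kappa-\frac95-\lambda_s\tau^2=\frac{24}{175}\Big[\frac{Q'''}{Q'}-(2+s)\Big(\frac{Q''}{Q'}\Big)^2\Big]h^2+o(h^2).
\end{gathered}
\end{equation}
The bracket is related to $s$-concavity through $f(Q(u))=1/Q'(u)$, which gives
\begin{equation}\label{dens}
\Big(\frac{f^s}s\Big)'(Q(u))=\frac d{du}\,\frac{Q'(u)^{-1-s}}{1+s}=-\frac{Q''(u)}{Q'(u)^{2+s}}.
\end{equation}
For $s=-1$ the function differentiated in the middle is $-\log Q'$.

\medskip\noindent{\em Necessity.}
Call a density $g$ $s$-affine if $g^s/s$ is affine on its support, an interval.
For a nonconstant $s$-affine density (\ref{dens}) is a nonzero constant, so $Q''\neq0$ and the bracket in (\ref{jet}) vanishes.
Its short windows, their reflections and the uniform density thus provide $s$-affine densities of every small skewness $\tau$, with $\kappa=9/5+\lambda_s\tau^2+o(\tau^2)$.

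Let $f$ be the standardized density of a window of an $s$-concave density.
Let $g$ be a standardized $s$-affine density with the same skewness and with support $[x_1,x_4]$.
By concavity the part of $[x_1,x_4]$ where $f>g$ is an interval.
Let $x_2\leq x_3$ be its end points, taking $x_2=x_3=x_1$ if it is empty.
Then $(f-g)(x)\prod_{i=1}^4(x-x_i)\geq0$ for all $x$, and integration gives
\begin{equation}\label{comp}
\kappa(f)\geq\kappa(g).
\end{equation}
This proves (\ref{par}), with $\tau_0$ depending on $s$ and $\lambda$ only.

\medskip\noindent{\em Sufficiency.}
By Theorem \ref{main}, $F$ is unimodal.
Let $Q$ be concave to the left and convex to the right of $u_0$.
We establish enough smoothness to apply (\ref{jet}).

{\em Step 1: $Q$ is continuously differentiable.}
The one-sided derivatives $q_-,q_+$ exist and are finite at each point.
Suppose they differ somewhere. By reflection let $q_-<q_+$, and put $\theta=1-q_-/q_+>0$.
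For each small $\varepsilon>0$, suitable windows shrinking to this point converge after rescaling to $t+\xi(t)$ with $\xi(t)=\theta(\varepsilon-1-t)_+$.
By (\ref{lin}) this limit has $\tau=O(\varepsilon^2)$ and $\kappa-9/5=-\frac{18}5\theta\varepsilon^2+O(\varepsilon^3)$, contradicting (\ref{par}).
So $Q$ is differentiable, and $Q'$, being a piecewise monotone derivative, is continuous.

{\em Step 2: $Q'$ is locally Lipschitz on $I=\{u\in(u_0,1):Q'(u)>0\}$.}
We work on a compact subinterval of $I$, on which $Q'$ has modulus of continuity $\omega$.
For a short interval $[l,r]=[c-h,c+h]$ write $Q(c+ht)=Q(c)+hQ'(c)(t+\xi(t))$.
Then $\xi$ is convex with $\xi(0)=\xi'(0)=0$.
Put $A=\int(1-t^2)^2d\xi'$.
Both $A$ and $\sup\xi$ are at most $C\omega(2h)$, and $\int\xi\,dt=\frac12\int(1-|t|)^2d\xi'\leq A$.
So $\int\xi^2$ and $\tau^2$ are at most $C\omega(2h)A$, and (\ref{par}) and (\ref{lin}) give
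\begin{equation}\label{almost}
\int t(1-t^2)^2d\xi'\geq-C\omega(2h)A .
\end{equation}
Let $J(l,r)=\int_l^r(u-l)^2(r-u)^3dQ'(u)$.
Since $r-u=h(1-t)$, inequality (\ref{almost}) says that $J\leq\frac h3(1+C\omega(2h))\,\partial_rJ$. Hence
\[
\partial_rJ\geq\frac{6-C\omega(r-l)}{r-l}\,J .
\]
Integrating this in $r$ from $l+y$ to $l+y_0$, with $y_0$ small and fixed, we find
\[
\Big(\frac y3\Big)^5\Big[Q'\Big(l+\frac{2y}3\Big)-Q'\Big(l+\frac y3\Big)\Big]\leq J(l,l+y)\leq Cy^6\exp\Big(C\int_y^{y_0}\frac{\omega(z)}z\,dz\Big).
\]
As $\omega(z)\to0$ for $z\downarrow0$, this shows that $Q'$ is locally H\"older of order $1/2$ on $I$.
Then the integral on the right is bounded, and the same inequality shows that $Q'$ is locally Lipschitz.

{\em Step 3: concavity on $I$.}
Now $Q''$ is locally bounded, and both $\omega(2h)$ and $A$ are $O(h)$. So (\ref{almost}) yields
\[
\frac d{dc}\int(1-t^2)^3Q''(c+ht)\,dt=\frac6h\int t(1-t^2)^2Q''(c+ht)\,dt\geq-C .
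\]
Letting $h\downarrow0$ we see that locally $Q''(u)+Cu$ has a nondecreasing version.
Thus $Q''$ is locally of bounded variation, the singular part of $dQ''$ is nonnegative, and $Q$ has a third order Taylor expansion almost everywhere.
At such points (\ref{jet}) and (\ref{par}), with $\lambda\uparrow\lambda_s$, give $Q'Q'''\geq(2+s)(Q'')^2$.
Consequently $Q''/(Q')^{2+s}$ is nondecreasing on $I$.
By (\ref{dens}), $f^s/s$ is concave on $Q(I)$.
The same holds to the left of $u_0$ by reflection.

{\em Step 4: the mode.}
By (\ref{dens}) the function $(Q')^{-1-s}/(1+s)$ is concave on the bounded interval $I$, hence bounded above.
As $s\geq-1$, it follows that $Q'$ is bounded away from $0$ on $I$, and likewise on the corresponding interval to the left of $u_0$.
Since $Q'$ is continuous and not identically $0$, it has no zeros.
So $F$ has a density $f$ that is continuous inside its support.
The function $f^s/s$ is concave and nondecreasing up to the mode and concave and nonincreasing after it. Hence it is concave.
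\hfill$\Box$

\subsection{Proof of Theorem \ref{thlc}}

Sufficiency follows from Theorem \ref{ths} with $s=0$.
Let $f$ be a standardized log-concave density with bounded support, and let $g(x)=e^{-x-1}{\bf 1}_{[x\geq-1]}$.
As before there are $-1\leq x_2\leq x_3$ with $(f-g)(x)(x+1)(x-x_2)(x-x_3)\leq0$, and the inequality is strict for large $x$.
So the skewness of $f$ is less than that of $g$, which is $2$. By reflection $|\tau|<2$.

The densities proportional to $e^{\theta x}$ on $[-1,1]$, $\theta\in\R$, attain every skewness in $(-2,2)$.
By (\ref{comp}) it suffices to verify (\ref{lc}) for them, and we may take $\theta>0$.
Their cumulants are the derivatives of $\log(\sinh\theta/\theta)$:
\[
k_2=\frac1{\theta^2}-\frac1{\sinh^2\theta},\qquad
k_3=\frac{2\cosh\theta}{\sinh^3\theta}-\frac2{\theta^3},\qquad
k_4=\frac6{\theta^4}-\frac4{\sinh^2\theta}-\frac6{\sinh^4\theta}.
\]
We need $k_4k_2+\frac65k_2^3-\frac{29}{21}k_3^2\geq0$.
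After multiplication by $3360\,\theta^6\sinh^6\theta$, and with $x=2\theta$, the left hand side becomes
\begin{multline*}
176\cosh3x-(1056+1008x^2+105x^4)\cosh2x+580x^3\sinh2x-1160x^3\sinh x\\
+(2640+4032x^2+168x^4-40x^6)\cosh x-1760-3024x^2-63x^4+2x^6 .
\end{multline*}
Write this even function as $\sum e_nx^n/n!$ and let $n_j=n(n-1)\cdots(n-j+1)$.
Then $e_0=e_2=e_4=e_6=0$, and for even $n\geq8$
\begin{multline*}
e_n=176\cdot3^n-2^n\Big(1056+252n_2-\frac{145}2n_3+\frac{105}{16}n_4\Big)\\
+2640+4032n_2-1160n_3+168n_4-40n_6 .
\end{multline*}
This gives $e_8=e_{10}=e_{12}=e_{14}=0$ and
\[
e_{16}=495855360,\qquad e_{18}=13878319104,\qquad e_{20}=230885568000 .
\]
For $n\geq22$ we have $3^{-n}e_n\geq176-\frac{105}{16}n_4(2/3)^n-40n_63^{-n}$.
This bound increases with $n$ and exceeds $21$ at $n=22$.
So all coefficients are nonnegative.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thd}}

{\em Necessity.}
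If $f$ is unimodal, the standardized conditional distribution on $W$ is a mixture of uniform distributions on convex bodies with a common point $m$.
With $w(y)=|y|^2-d-2$, the divergence theorem on each of these bodies gives
\[
0\leq E\big[\dv\big((y-m)w^2\big)(Y)\big]=(d+4)\kappa-d(d+2)^2-4\,m\cdot\tau .
\]

For sufficiency we take a thin ellipsoid along a segment on which $f$ has a dip, and then deform it to make the skewness vanish exactly.
The following lemma selects the segment in such a way that the first order effect of the dip on $\kappa$ dominates all second order effects.
Write $\rho=1-t^2$ and $p=(d+3)/2\geq5/2$. Integrals in $t$ are over $[-1,1]$.

\begin{lemma}\label{select}
Let $\gamma\geq0$ be continuous on $[0,1]$, positive at $0$ and $1$, and zero somewhere.
Then there are a sequence of intervals $[c-h,c+h]$, bounded away from $0$ and $1$, and numbers $a\to0$, such that $z(t)=\gamma(c+ht)-a$ tends to $0$ uniformly on $[-1,1]$ and, for each $j\geq0$,
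\[
\int(\rho^p)'z=0,\qquad K:=-\int(t\rho^p)'z>0,\qquad\int t^j\rho^{p-2}z=o(\sqrt K).
\]
\end{lemma}
\begin{pf}
Let $\phi(c,h)=\int\rho^p\gamma(c+ht)\,dt$, which is continuously differentiable.
Minimize $\phi(c,h)+\eta h^{-1/4}$ over all intervals $[c-h,c+h]\subset[0,1]$, and let $\eta\downarrow0$ along a sequence.
The minimum tends to $0$, because $\gamma$ has a zero.
By uniform continuity the supremum of $\gamma$ on the minimizing interval tends to $0$ as well, so these intervals stay away from $0$ and $1$.
Put $a=\phi(c,h)/\int\rho^p$, so that $\int\rho^pz=0$.
The first order conditions are $\int(\rho^p)'z=0$ and $K=h\,\partial_h\phi=\eta h^{-1/4}/4$. In particular $K>0$ and $K\to0$.
From $-(t\rho^p)'=2p\rho^{p-1}-(2p+1)\rho^p$ we get $2p\int\rho^{p-1}z=K$.

Let $\bar z(t)=\int(1-y^2)^pz(t+y\sqrt K)\,dy/\int\rho^p$.
This involves $z$ on $[-1-\sqrt K,1+\sqrt K]$, where it still tends to $0$ uniformly.
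Comparing the minimizer with $(c+ht,h\sqrt K)$ gives $\bar z\geq-CK^{7/8}$ on $[-1,1]$.
The function $\rho_+^{p-1}$ has a derivative of bounded variation, so this symmetric smoothing changes it by $O(K)$ in $L^1$.
Hence $\int\rho^{p-1}\bar z=O(K)$, and together with the lower bound on $\bar z$ this gives $\int\rho^{p-1}|\bar z|=O(K^{7/8})$.
Splitting the integral at $\rho=\zeta=K^{7/20}$ and using $p-2\geq1/2$ we obtain
\[
\int\rho^{p-2}|\bar z|\leq CK^{7/8}/\zeta+C\zeta^{3/2}\leq CK^{21/40}=o(\sqrt K).
\]
Finally $t^j\rho_+^{p-2}$ has bounded variation, so $\int t^j\rho^{p-2}(z-\bar z)=O(\sqrt K\sup|z|)=o(\sqrt K)$.
\end{pf}

\noindent{\em Sufficiency.}
Suppose $f$ is not unimodal.
Then there is a segment in $\Omega$ on which the minimum $f_0$ of $f$ is smaller than the values at both ends.
Apply Lemma \ref{select} to $\gamma=f/f_0-1$ along this segment.
Let $B$ be the unit ball and now put $w(x)=|x|^2-1$.

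For each interval of the sequence choose an invertible affine map $L$ that takes the diameter of $B$ along the $x_1$-axis onto this interval, preserving orientation.
Let $L$ contract the other directions so strongly that $L((1+\sqrt K)B)\subset\Omega$ and
\[
g(x):=\frac{f(Lx)}{f_0(1+a)}=1+\frac{z(x_1)}{1+a}+o(K)\qquad\mbox{uniformly on }(1+\sqrt K)B .
\]
In particular $g\to1$ uniformly there.
The integral of a polynomial over the slice $B\cap\{x_1=t\}$ is $\rho^{p-2}$ times a polynomial in $t$.
For $w^2$ it equals $\beta\rho^p$, with $\beta>0$ depending on $d$ only.
Hence it is $\beta(\rho^p)'$ for $\partial_1w^2$, it is $0$ for the other partial derivatives of $w^2$, and it is $\beta(t\rho^p)'$ for $\dv(xw^2)$.
So the lemma gives, for every polynomial $P$,
\begin{equation}\label{ball}
\int_BP\,(g-1)=o(\sqrt K),\qquad\int_Bg\,\nabla w^2=o(K),\qquad\int_Bg\dv(xw^2)=-\beta K+o(K).
\end{equation}

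Let $H\neq0$ be a spherical harmonic of degree $6$. For $y\in B$ and unit vectors $\theta$ put
\[
\delta_y(\theta)=H(\theta)(1+y\cdot\theta),\qquad
B_y=\{r\theta:\ 0\leq r\leq1+\sqrt K\,\delta_y(\theta)\}.
\]
We scale $H$ so that $|\delta_y|\leq1$ and $4\int\delta_y^2\,d\theta\leq\beta/2$ for all $y\in B$.
For small $K$ every $B_y$ is a convex body, since its boundary is $C^2$-close to the sphere.
All estimates below are uniform in $y$.
On the sphere $\delta_y$ is orthogonal to the polynomials $P$ of degree at most $4$, so for these
\begin{equation}\label{mom}
\int_{B_y}Pg-\int_BP=\sqrt K\int P\delta_y\,d\theta+o(\sqrt K)=o(\sqrt K).
\end{equation}
Near the sphere $\nabla w^2=8(r-1)\theta$ and $\dv(xw^2)=8(r-1)$, up to $O((r-1)^2)$.
Since $H^2$ is even, $\int\delta_y^2\,\theta\,d\theta=2\Lambda y$ with the positive definite matrix $\Lambda=\int H^2\theta\theta^{\rm T}d\theta$.
Together with (\ref{ball}) this gives
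\begin{equation}\label{first}
\int_{B_y}g\,\nabla w^2=8K\Lambda y+o(K),\qquad\int_{B_y}g\dv(xw^2)\leq-\tfrac12\beta K+o(K).
\end{equation}

Near Lebesgue measure on $B$, the quantities $\tau$ and $\kappa$ of a normalized measure are smooth functions of its unnormalized moments of order at most $4$.
At a standardized spherically symmetric distribution their influence functions at a point $\tilde x$ are $(|\tilde x|^2-d-2)\tilde x$ and $|\tilde x|^4-2\kappa|\tilde x|^2/d+\kappa$.
For the ball we have $\tilde x=\sqrt{d+2}\,x$ and $\kappa=\kappa_d$, and these functions are positive multiples of
\[
\nabla w^2=4(|x|^2-1)x\qquad\mbox{and}\qquad\dv(xw^2)=(d+4)|x|^4-(2d+4)|x|^2+d,
\]
both of which integrate to $0$ over $B$.
So (\ref{first}) gives the linear terms in the Taylor expansions of $\tau$ and $\kappa$, and by (\ref{mom}) the remainders are $o(K)$.
The density proportional to $g$ on $B_y$ therefore has
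\[
\tau_y=C_1K\Lambda y+o(K),\qquad\kappa_y\leq\kappa_d-C_2K+o(K),
\]
with constants $C_1,C_2>0$.
Far enough along the sequence, $\kappa_y<\kappa_d$ for all $y\in B$, and $y\cdot\tau_y>0$ whenever $|y|=1$.
By Brouwer's theorem the continuous vector field $y\mapsto\tau_y$ then has a zero $y\in B$.
On the convex body $W=LB_y\subset\Omega$ the conditional distribution has $\tau=0$ and $\kappa<\kappa_d$.
\hfill$\Box$

\end{document}
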